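\documentclass[a4paper,UKenglish,cleveref,autoref]{lipics-v2021}

\title{Fast Universal Solvability: Trading Vertices and Edges for Time in Robot Motion Planning on Graphs}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Fast Universal Solvability}
\authorrunning{Claude}
\Copyright{}
\ccsdesc{Mathematics of computing~Graph theory}
\keywords{Robot motion planning, graph augmentation, makespan, permutation routing}
\nolinenumbers

\newcommand{\OO}{\mathcal{O}}
\newcommand{\moves}{\operatorname{moves}}
\newcommand{\rounds}{\operatorname{rounds}}
\newcommand{\Mov}{\mathsf{Mov}}
\newcommand{\Rnd}{\mathsf{Rnd}}
\newcommand{\defproblem}[3]{\medskip\noindent\fbox{\begin{minipage}{0.96\textwidth}
#1\\ \textbf{Input:} #2\\ \textbf{Question:} #3\end{minipage}}\medskip}

\begin{document}
\maketitle

\begin{abstract}
A graph is universally solvable for a set of robots if collision-free moves connect every two of their configurations. Dhar, Hota, Kolay, Nyati and Prasad asked how many vertices and edges must be added to a graph to obtain this property. We ask how \emph{fast} the robots can be rearranged after the best possible addition of $\alpha$ vertices and $\beta$ edges.

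We determine the worst-case answer up to constant factors for $n$ robots and connected $n$-vertex input graphs of maximum degree at most $\Delta$, where $\Delta\ge3$. New edges may join any two vertices. Suppose that $\alpha\le\beta\le n/32$ and $\alpha\beta\ge Cn$, for a suitable absolute constant $C$. If one path is pushed or one cycle is rotated at a time, the answer is $\Theta(n)$ moves. If disjoint moves may run in parallel, it is
\[
\Theta\Bigl(\min\Bigl\{n,\ \frac n\beta\Bigl(\frac n\alpha+\Delta+\log n\Bigr)\Bigr\}\Bigr)
\]
rounds. The condition on $\alpha\beta$ is optimal up to the value of $C$, since some graphs need $\alpha\beta=\Omega(n)$ to become universally solvable at all.

In particular, adding $\OO(\sqrt n)$ vertices and edges to any connected graph allows every rearrangement of $n$ robots in $\OO(n)$ moves. For fixed $\Delta\ge3$ and a deadline of $\tau$ rounds with $\log^2n\le\tau\le n$, the worst-case number of additions needed is $\Theta(n/\sqrt\tau)$.
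\end{abstract}

\section{Introduction}\label{sec:intro}

In motion planning on a graph, labelled robots stand on distinct vertices and travel along edges. Two robots may never share a vertex or cross one edge in opposite directions. A line of robots can advance together towards an empty vertex, and the robots on a full cycle can rotate. Following Dhar, Hota, Kolay, Nyati and Prasad~\cite{dhar}, we call a graph \emph{universally solvable} for $p$ robots if such moves lead from every configuration to every other.

Think of a storage facility in which every location is occupied. Its owner can build $\alpha$ new locations and $\beta$ new lanes. Dhar et al.\ introduced this augmentation problem and showed that it can be expensive. Some $n$-vertex trees become universally solvable for $n$ robots only if $(\alpha+1)\beta=\Omega(n)$, so they need $\Omega(\sqrt n)$ additions in total.

Universal solvability says that every rearrangement is possible, but it does not say how long the owner has to wait. A fully occupied cycle with one short chord is universally solvable, and some of its rearrangements take $\Omega(n^2)$ steps~\cite{mcmanamon}. This suggests a third budget, namely time. Does a fast facility cost more than one that is merely solvable? How much time does each further vertex or edge save?

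We answer both questions in the worst case. If moves are made one after another, a constant multiple of the worst-case budget for solvability already gives $\OO(n)$ moves. A larger budget gives no asymptotic gain until it is linear in $n$. If moves are made in parallel, there is a smooth trade-off. On graphs of bounded degree, the product of the number of new vertices, the number of new edges and the time is $\Theta(n^2)$ over most of the range.

\subsection{Related Work}

The closest work is that of Dhar et al.~\cite{dhar}. Besides the lower bound above, they show that $p-2$ new edges suffice for universal solvability of a connected graph. Their general upper bounds make no use of the new vertices, and they do not consider the length of plans.

Plan length has been studied extensively on a fixed graph. When one robot moves at a time, Kornhauser, Miller and Spirakis~\cite{kms} give a tight $\Theta(n^3)$ worst-case bound. Nakamigawa and Sakuma~\cite{nakamigawa} prove an $\OO(n^2\log n)$ bound for trees. Yu and Rus~\cite{yurus} show that $\OO(n^2)$ rotations suffice for every feasible instance on a fully occupied graph. For parallel motion, Demaine et al.~\cite{demaine} obtain constant-factor approximations on grids. McManamon and Yu~\cite{mcmanamon} bound the worst-case makespan on several classes, with a linear bound for 3-connected planar cubic graphs and a polylogarithmic bound for random cubic graphs. For a single robot, our question asks how far added edges can reduce the diameter, which was studied by Chung and Garey~\cite{chung}.

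Szegedy and Yu~\cite{szegedy} rearrange $s$ full stacks of depth $d=\OO(s)$, using one spare stack, in $\OO(sd)$ pop-and-push operations. A leg of a subdivided star behaves like a stack when whole paths can be pushed. Their theorem therefore essentially gives our bound of $\OO(n)$ moves for subdivided stars with equal legs. It does not address arbitrary graphs or parallel motion.

We borrow several classical tools. The factorization of a permutation into row, column and row phases comes from switching networks~\cite{benes}, and is also used in~\cite{acg,szegedy}. We use Bene\v{s} networks~\cite{benes}, the perfect shuffle~\cite{stone}, and linear-size superconcentrators~\cite{valiant,gabber}. Our first lower bound refines the argument of Dhar et al.\ about pendant paths that no new edge touches. Our second is a volume argument of the kind used for multicommodity flows~\cite{leighton}.

\subsection{Our Contributions}

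We consider $n$ robots and a connected $n$-vertex graph of maximum degree at most $\Delta$, where $\Delta\ge3$. The degree bound applies only to the input graph. There is an absolute constant $C$ for which the following holds whenever $\alpha\le\beta\le n/32$ and $\alpha\beta\ge Cn$. On the worst input, the best augmentation needs $\Theta(n)$ moves, and the best augmentation for parallel motion needs $\Theta(\Phi)$ rounds (\cref{thm:main}), where
\begin{equation}\label{eq:phi}
\Phi=\Phi(n,\Delta,\alpha,\beta)=\min\Bigl\{n,\ \frac{n^2}{\alpha\beta}+\frac{n\Delta}{\beta}+\frac{n\log n}{\beta}\Bigr\}.
\end{equation}
The three summands have different causes. The first counts the time that empty vertices must spend in dead ends. The second measures congestion at a vertex of high degree. The third counts the junctions that a robot must pass on the way to a typical destination.

The assumption $\alpha\le\beta$ loses nothing, because $\beta$ new edges can connect at most $\beta$ new vertices. If $\beta\le n/32$ and $\alpha\beta<n/16$, some input cannot be made universally solvable at all. Hence, for $\beta\le n/32$, we leave only a constant-factor window of $\alpha\beta$ undetermined.

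For the upper bound, we use the new vertices as small sorting stations (\cref{sec:construction}). A station can fetch many nearby robots at constant amortized cost, but fetching one robot costs as much as its depth. We resolve this with a packing argument. If the input cannot be cut into few trees of height less than $h$, then it contains many disjoint paths on $h$ vertices. We turn these paths into queues, which are long enough to amortize the depth. In \cref{sec:accumulation} we show how to clear the stations from any starting configuration, and in \cref{sec:permuting} we use them to perform an arbitrary permutation.

\Cref{sec:bounds} fixes the parameters and proves the matching lower bounds. It also shows that if $p\le n-\alpha$, the upper bounds can be achieved with $2\beta$ new edges and no new vertices.

\section{Preliminaries}\label{sec:prelims}

\subparagraph*{Basic Notations.}
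We write $[k]=\{1,\dots,k\}$, and logarithms have base two. The \emph{support} of a permutation is the set of points that it moves. An \emph{involution} is a product of disjoint transpositions, possibly none. Constants in asymptotic notation are absolute unless we say otherwise.

\subparagraph*{Graph Theory.}
Graphs are simple and undirected. A path in a rooted forest is \emph{downward} if each vertex after the first is a child of its predecessor. The \emph{height} of a rooted tree is the largest number of vertices on a downward path. A \emph{preorder} of a rooted forest lists its trees one after another, each in depth-first order. Every vertex is then followed immediately by its proper descendants.

\subparagraph*{Valid Moves.}
We use the model of~\cite{dhar}. A \emph{configuration} of $p$ robots on a graph $H$ is an injection from $[p]$ to $V(H)$. Apart from waiting, there are two kinds of moves.
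\begin{itemize}
\item \textbf{Path move:} Choose a simple path $(u_0,\dots,u_r)$ with $u_r$ empty. Every robot on the path advances by one vertex. We also call this a \emph{push}.
\item \textbf{Rotation move:} Choose a fully occupied cycle on at least three vertices and a direction. Every robot on the cycle advances by one vertex.
\end{itemize}
A \emph{round} is a set of moves on pairwise vertex-disjoint paths and cycles, performed simultaneously. This is the usual time step in multi-agent path finding; see~\cite[Proposition~2.1]{mcmanamon}. Moves and rounds are reversible, and their validity does not depend on the names of the robots.

\begin{observation}\label{obs:dummy}
A plan remains valid, with no more moves or rounds, if some of its robots are deleted.
\end{observation}
\begin{proof}
A path move remains a path move. A rotation that loses a robot becomes a push around the cycle, ending at that robot's vertex.
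\end{proof}

We may therefore place \emph{dummy robots} on empty vertices whenever this is convenient.

\subsection{Tools from Switching Networks}

The following facts are classical~\cite{benes,stone}. The symbol $\star$ indicates that a proof is included in the Appendix.

\begin{proposition}[$\star$]\label{prop:factor}
\begin{enumerate}
\item Every permutation of a finite set is a product of two involutions, both of which preserve each of its orbits.
\item Every permutation of the cells of a rectangular array is a product of three permutations. The first and third preserve each row, and the second preserves each column.
\item For every power of two $k$, there is a graph $\Gamma_k$ on $[k]$ with at most $3k/2$ edges and the following property. Every permutation of $[k]$ is a product of at most $6\log k$ involutions whose transpositions are edges of $\Gamma_k$.
\end{enumerate}
\end{proposition}

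A \emph{$q$-superconcentrator} is a graph with $q$ input vertices and $q$ other vertices called outputs, in which, for each $r\le q$, any $r$ inputs are joined to any $r$ outputs by $r$ vertex-disjoint paths. The pairing of inputs with outputs is not prescribed.

\begin{proposition}[Valiant~\cite{valiant}; Gabber and Galil~\cite{gabber}]\label{prop:super}
For every $q\ge1$, a $q$-superconcentrator with $\OO(q)$ vertices and edges exists and can be constructed in polynomial time.
\end{proposition}

\subsection{Problem Definition}

Let $\moves(H,p)$ be the least number of moves that suffices between every two configurations of $p$ robots on $H$. Define $\rounds(H,p)$ in the same way. Both are infinite if $H$ is not universally solvable for $p$ robots. An \emph{$(\alpha,\beta)$-augmentation} of $G$ is a supergraph with at most $\alpha$ new vertices and at most $\beta$ new edges.

\defproblem{\textsc{Augmentation for Fast Universal Solvability}}{A connected graph $G$, a number of robots $p$, and budgets $\alpha$, $\beta$ and $\tau$.}{Does $G$ have an $(\alpha,\beta)$-augmentation $H$ with $\rounds(H,p)\le\tau$ (or, in the sequential version, with $\moves(H,p)\le\tau$)?}

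We study which budgets make the answer YES for every input graph. Define
\[
\Mov(n,\Delta,\alpha,\beta)=\max_G\min_H\moves(H,n),\qquad
\Rnd(n,\Delta,\alpha,\beta)=\max_G\min_H\rounds(H,n).
\]
Here $G$ ranges over connected $n$-vertex graphs of maximum degree at most $\Delta$, and $H$ ranges over the $(\alpha,\beta)$-augmentations of $G$. Our upper bounds apply to all configurations on $H$, including those that use new vertices. Our lower bounds need only configurations that occupy exactly $V(G)$.

\section{Constructing the Augmented Graph}\label{sec:construction}

In \cref{sec:construction,sec:accumulation,sec:permuting}, $G$ is a connected $n$-vertex graph of maximum degree at most $\Delta$. We fix powers of two $q$ and $k$ such that
\begin{equation}\label{eq:param}
q\le k\le n/3,\qquad\text{and}\qquad q=1\ \text{ or }\ q\le k/\Delta.
\end{equation}
Put $\ell=\lceil n/k\rceil$ and $b=k/q$. The parameter $k$ will be proportional to the edge budget, and $q$ will be the number of stations.

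\subsection{Shallow Trees and Disjoint Paths}

The point of the next lemma is that the same number $h$ appears in both of its conclusions.

\begin{lemma}\label{lem:forest}
There is an integer $h$ with $1\le h\le n/(3k)$ such that
\begin{enumerate}
\item $G$ has a spanning rooted forest with at most $4k$ trees, each with at most $\Delta\ell$ vertices and height at most $h+1$;
\item $G$ has $3k$ vertex-disjoint paths with $h$ vertices each.
\end{enumerate}
\end{lemma}
\begin{proof}
To \emph{cut at} a vertex of a rooted forest means to remove the subtree consisting of that vertex and its remaining descendants.

Root a spanning tree of $G$. While some vertex has a remaining subtree with at least $\ell$ vertices, cut at a deepest such vertex. Each removed tree has between $\ell$ and $1+\Delta(\ell-1)\le\Delta\ell$ vertices, and fewer than $\ell$ vertices are left over. The removed trees and the leftover tree form a spanning forest $F_0$ with at most $k+1$ trees.

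For each $j\ge1$, run the following process on a fresh copy of $F_0$. While some vertex starts a downward path with $j$ vertices, cut at a deepest such vertex. Let $f(j)$ be the number of cuts. Every removed tree has height exactly $j$. What remains consists of at most $k+1$ trees of smaller height.

We have $f(1)=n\ge3k$ and $f(j)\le n/j$. Hence there is an $h$ with $f(h)\ge3k>f(h+1)$, and it satisfies $h\le n/(3k)$. The process for $j=h$ supplies the paths. The process for $j=h+1$ divides $F_0$ into at most $(3k-1)+(k+1)=4k$ trees of height at most $h+1$.
\end{proof}

\subsection{The New Vertices and Edges}

We build the augmentation $H$ from four parts. An edge that is already present is not added again.

\subparagraph*{Cells.}
Add a $q$-superconcentrator $X$ on new vertices, which we call the \emph{switch}. Let $L$ be the least multiple of $h$ with $kL\ge n+|V(X)|$. Then $\ell\le L=\OO(n/k)$. Add fewer than $L$ padding vertices so that $G$, the switch and the padding together have $sL$ vertices, for an integer $s\le k$. We call these vertices \emph{cells}.

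Let $F$ be the forest of \cref{lem:forest}, extended by a one-vertex tree for each new cell. Divide a preorder of $F$ into $s$ consecutive \emph{rows} of length $L$. We write $(j,t)$ for the $t$-th cell of row $j$. The cells with a fixed $t$ form a \emph{column}.

\subparagraph*{Stations.}
Add $q$ disjoint stars, called \emph{stations}. Each has a central \emph{hub}, $3L$ \emph{working leaves} and $h$ \emph{buffer leaves}. Station $i$ \emph{serves} the indices $j$ with $(i-1)b<j\le ib$. Its \emph{range} is the union of the rows with these indices, and may be empty. Join its hub to the root of every tree of $F$ that meets its range.

\subparagraph*{Queues.}
Name the paths from \cref{lem:forest} $Q_{\mu,j}$, where $\mu\in[3]$ and $j\in[k]$, and call them \emph{queues}. The queues with a fixed $\mu$ form \emph{bank} $\mu$. Number the vertices of each queue from one end, its \emph{head}. Join both ends of $Q_{\mu,j}$ to the hub of the station that serves $j$. For every edge $jj'$ of $\Gamma_k$, make the six heads of the queues with index $j$ or $j'$ a clique. Note that the vertices of the queues are themselves cells.

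\subparagraph*{Switch connections.}
Join the $i$-th input of $X$ to every vertex of station $i$. Assign each tree of $F$ outside $X$ to the first station whose range it meets. The trees assigned to station $i$ form its \emph{territory}. Join their roots to the $i$-th output of $X$.

\begin{observation}\label{obs:structure}
\begin{enumerate}
\item $H$ has $\OO(qn/k)$ new vertices and $\OO(k+qn/k)$ new edges.
\item A tree of $F$ meets either one range or two consecutive ranges. Every territory has at most $2bL$ vertices.
\item If $I$ is an interval of the preorder, then at most $h$ vertices outside $I$ are ancestors of vertices in $I$.
\end{enumerate}
\end{observation}
\begin{proof}
The second claim is immediate for $q=1$. Otherwise $\Delta\le b$, so each tree is an interval with at most $\Delta\ell\le bL$ cells. Every nonempty range except the last has exactly $bL$ cells, and the claim follows.

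There are $\OO(qL)$ new vertices. The forest $F$ has $\OO(k+L)$ trees, and each root is joined to at most two hubs and one output. The queues need $\OO(k)$ edges. The switch, the stations and the edges at the inputs need $\OO(qL)$. This proves the first claim.

For the third claim, let $u\notin I$ have a descendant in $I$. The subtree of $u$ is an interval that starts before $I$ and meets $I$. Thus $u$ is a proper ancestor of the first vertex of $I$, which has at most $h$ proper ancestors.
\end{proof}

\section{Accumulating Robots on the Cells}\label{sec:accumulation}

A station can work only when it is empty, whereas the empty vertices of a given configuration may lie anywhere. Like Dhar et al.~\cite{dhar}, we first bring the robots to a fixed set of vertices. The switch allows us to do this in parallel.

\begin{lemma}\label{lem:accumulate}
To any configuration of $n$ robots on $H$ we can add $sL-n$ dummy robots so that, after $\OO(n/q)$ rounds, the occupied vertices are exactly the cells. Each round consists of at most $q$ path moves.
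\end{lemma}
\begin{proof}
Let $z$ be the total number of station vertices. At least $z+|V(X)|$ vertices are empty, so at least $z$ empty vertices lie outside $X$. Keep $z$ of these empty, and put dummy robots on all other empty vertices. Now $X$ is full, and the number of occupied station vertices equals the number of empty cells. We maintain both properties.

Let $A$ be the set of stations that contain a robot. Let $B$ be the set of stations whose territories contain an empty cell. If either set is empty, then both are, and we are done. Otherwise put $r=\min\{|A|,|B|\}$. Choose $r$ disjoint paths in $X$ from inputs indexed by $A$ to outputs indexed by $B$.

Extend each path backwards from its input to an occupied vertex of the corresponding station. Extend it forwards from its output to the root of a tree in the corresponding territory that has an empty cell, and then down to a shallowest empty cell of that tree. The extended paths are vertex-disjoint, and only their last vertices are empty. Push along all of them. This empties their first vertices, fills their last vertices, and changes the occupancy of no other vertex.

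If $r=|A|$, the largest number of robots in a station decreases. If $r=|B|$, the largest number of empty cells in a territory decreases. Neither number ever increases. The process therefore stops within $(3L+h+1)+2bL=\OO(n/q)$ rounds.
\end{proof}

\section{Permuting the Robots}\label{sec:permuting}

In this section all cells are occupied and all stations are initially empty. We put further dummy robots on the buffer leaves, and they will end where they started. Hubs and working leaves are empty between the operations below.

\subsection{Permutations within Rows}

\begin{lemma}\label{lem:station}
Let $x$ be the hub of a station. Let $U$ be the vertex set of a rooted forest in $H$ that consists of cells and buffer leaves, and whose roots are all adjacent to $x$. If $|U|\le3L$, then any permutation of the robots on $U$ can be performed with $4|U|$ path moves. These moves use only $U$, $x$ and the working leaves at $x$.
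\end{lemma}
\begin{proof}
We first empty $U$, keeping its occupied part closed under taking ancestors. Choose an occupied vertex $v\in U$ with no occupied child. Push along the path that goes from $v$ up to its root and then to $x$. The only changes in occupancy are that $v$ becomes empty and $x$ becomes occupied. Move the robot at $x$ to an empty working leaf. After $2|U|$ moves, $U$ is empty.

Now perform these moves in reverse, with one change. When the reversed plan would bring the robot that started at $u$ from its leaf to $x$, bring instead the robot whose destination is $u$. The occupancy of $U\cup\{x\}$ is the same as in the unchanged reversed plan. The substitute therefore follows the same route and ends at $u$.
\end{proof}

\begin{lemma}\label{lem:rows}
A permutation of the cells that preserves each row can be performed in $\OO(n/q)$ rounds. If $q=1$, then $\OO(n)$ path moves suffice.
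\end{lemma}
\begin{proof}
By \cref{obs:structure}, a row together with its ancestors has at most $L+h\le3L$ vertices. By \cref{lem:station}, its station can permute the row in $\OO(L)$ moves and restore the other vertices involved. Each station handles its at most $b$ rows in turn.

Stations whose indices have the same parity use disjoint trees of $F$. We run the odd stations simultaneously, and then the even stations. This takes $\OO(bL)=\OO(n/q)$ rounds. For $q=1$, each round is one path move.
\end{proof}

\subsection{Permutations within Columns}

A column has one cell in each row. Fetching its cells one by one would cost $\OO(h)$ moves per cell. Instead, we load $h$ columns at once into a bank of queues, which then presents them at its heads one column at a time.

\begin{lemma}\label{lem:bank}
Each of the following operations can be performed on any bank, with no net effect on other vertices.
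\begin{enumerate}
\item Shift every queue cyclically by one position towards its head, in $2b$ rounds.
\item Permute the robots on the $k$ heads arbitrarily, in $\OO(\log k)$ rounds.
\end{enumerate}
If $q=1$, each operation can also be performed with $\OO(k)$ path moves.
\end{lemma}
\begin{proof}
Consider a queue $(v_1,\dots,v_h)$ with head $v_1$ and hub $x$. Push along $(v_h,\dots,v_1,x)$, and then move the robot at $x$ to $v_h$. This is the required shift. Each station shifts its $b$ queues in turn. Since the queues are disjoint, all stations can work simultaneously.

For the second operation, \cref{prop:factor}(3) reduces the task to $\OO(\log k)$ sets of exchanges along matchings of $\Gamma_k$. Two heads $u,v$ that must be exchanged lie in a clique of six heads, and a matching gives disjoint cliques. Choose two other vertices $w,y$ of the clique. Composing from right to left, we have
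\[
(u\ v)=(u\ v\ w\ y)\,(v\ w\ y)^{-1}.
\]
Thus two rounds of rotations perform all exchanges of a matching.

If $q=1$, the shifts take $2k$ path moves. All heads are adjacent to the only hub, so \cref{lem:station} exchanges any two of them in eight path moves. Any permutation of the heads is a product of fewer than $k$ exchanges.
\end{proof}

\begin{lemma}\label{lem:columns}
A permutation of the cells that preserves each column can be performed in $\OO(n/q+(n/k)\log k)$ rounds. If $q=1$, it can also be performed with $\OO(n)$ path moves.
\end{lemma}
\begin{proof}
By \cref{prop:factor}(1), the permutation is a product of two involutions that preserve each column. The three banks are disjoint, so every transposition avoids at least one of them. We split each involution into three parts accordingly. It then suffices to perform a column-preserving involution $\sigma$ whose support avoids some bank $\mu$.

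Divide the columns into $L/h$ groups of $h$ consecutive columns. The group $a+1,\dots,a+h$ is handled in three steps.
\begin{enumerate}
\item \emph{Load.} For every $j\in[s]$ and $t\in[h]$ such that $(j,a+t)$ is in the support of $\sigma$, exchange the robot on that cell with the robot on the $t$-th vertex of $Q_{\mu,j}$.
\item \emph{Route.} For $t=1,\dots,h$ in turn, do the following. For each transposition of $\sigma$ on cells $(j,a+t)$ and $(j',a+t)$, exchange the robots on the heads of $Q_{\mu,j}$ and $Q_{\mu,j'}$. Then shift all queues of bank $\mu$.
\item \emph{Unload.} Repeat the exchanges of the first step.
\end{enumerate}
The exchanges in the first step are pairwise disjoint, because the support of $\sigma$ avoids the bank. In iteration $t$ of the second step, the heads hold the robots that occupied position $t$ after loading. The $h$ shifts make one full turn. Hence the three steps apply $\sigma$ to this group of columns and restore every other vertex.

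It remains to implement the first step. Consider row $j$ and its station. Perform the following three operations, each for all relevant $t$ at once:
\begin{itemize}
\item exchange the robots on $(j,a+t)$ and the $t$-th buffer leaf;
\item exchange the robots on the $t$-th buffer leaf and the $t$-th vertex of $Q_{\mu,j}$;
\item exchange the robots on $(j,a+t)$ and the $t$-th buffer leaf again.
\end{itemize}
Together they make the required exchanges and restore the buffer. Each is an application of \cref{lem:station}, with the buffer leaves regarded as one-vertex trees. In the first and third, $U$ consists of the buffer, an interval of $h$ cells, and the ancestors of that interval. So $|U|\le3h$ by \cref{obs:structure}. In the second, $U$ consists of the buffer and the queue rooted at its head, so $|U|=2h$. Each row therefore costs $\OO(h)$ moves.

The stations go through their rows in step with each other. The first and third operations are run by the odd stations and then by the even stations. The second is run by all stations at once. Simultaneous operations then use disjoint vertices. The triples consisting of a cell, a buffer leaf and a queue vertex are also disjoint for different stations, so interleaving the operations does not change their result. Thus loading and unloading take $\OO(bh)$ rounds.

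By \cref{lem:bank}, routing takes $\OO(h(b+\log k))$ rounds. The total over all groups is
\[
\OO\bigl(L(b+\log k)\bigr)=\OO\bigl(n/q+(n/k)\log k\bigr).
\]
If $q=1$, the last part of \cref{lem:bank} gives $\OO(kh)$ path moves per group. This is $\OO(kL)=\OO(n)$ in total.
\end{proof}

We can now summarize the construction.

\begin{theorem}\label{thm:construction}
Under the assumptions~\eqref{eq:param}, the augmentation $H$ has $\OO(qn/k)$ new vertices and $\OO(k+qn/k)$ new edges, and
\[
\rounds(H,n)=\OO\bigl(n/q+(n/k)\log k\bigr).
\]
If $q=1$, then $\moves(H,n)=\OO(n)$, and path moves alone achieve this bound.
\end{theorem}
\begin{proof}
The size bounds are in \cref{obs:structure}. Given configurations $S$ and $T$, apply \cref{lem:accumulate} to both, using the same set of names for the dummy robots. The resulting configurations $Y_S$ and $Y_T$ differ by a permutation of the cells. Factor this permutation by \cref{prop:factor}(2), and perform its factors by \cref{lem:rows,lem:columns}. Finally, reverse the plan that leads from $T$ to $Y_T$. By \cref{obs:dummy}, deleting all dummy robots leaves a plan from $S$ to $T$.
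\end{proof}

\section{Tight Bounds for Fast Universal Solvability}\label{sec:bounds}

\subsection{Upper Bounds}

Recall the function $\Phi$ from~\eqref{eq:phi}.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C\ge256$ such that the following holds whenever $\alpha\le\beta\le n$ and $\alpha\beta\ge Cn$. Every connected $n$-vertex graph of maximum degree at most $\Delta$ has $(\alpha,\beta)$-augmentations $H_1$ and $H_2$ with
\[
\moves(H_1,n)=\OO(n)\qquad\text{and}\qquad\rounds(H_2,n)=\OO(\Phi).
\]
The augmentations and the plans can be computed in polynomial time.
\end{theorem}
\begin{proof}
Choose $c\ge1$ such that \cref{thm:construction} uses at most $cqn/k$ new vertices and $c(k+qn/k)$ new edges. Put $C=\max\{256,12c^2\}$. Since $\beta^2\ge Cn\ge C\beta$, we have $\beta\ge C\ge3c$. Let $k$ be the largest power of two that is at most $\beta/(3c)$. Then $\beta/(6c)<k\le n/3$, and
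\[
\frac{\alpha k}{2cn}\ge\frac{\alpha\beta}{12c^2n}\ge1 .
\]
For any admissible $q\le\alpha k/(2cn)$, the construction uses at most $\alpha/2$ new vertices and at most $\beta/3+\alpha/2\le\beta$ new edges. Taking $q=1$ gives $H_1$.

For $H_2$, let $q$ be the largest power of two that is at most $\max\{1,q^*\}$, where
\[
q^*=\min\Bigl\{\frac{\alpha k}{2cn},\ \frac{k}{\Delta+\log n}\Bigr\}.
\]
This choice satisfies~\eqref{eq:param} and respects the budgets. If $q>1$, then $(n/k)\log k\le n/q$. If $q=1$, we use the plan with $\OO(n)$ moves. In both cases the number of rounds is
\[
\OO(n/q)=\OO(\min\{n,n/q^*\})=\OO(\Phi).
\]

All steps are constructive. The disjoint paths in the switch are found by a maximum flow computation, and the factorizations are found by bipartite edge colouring.
\end{proof}

Taking $\alpha=\beta=\lceil\sqrt{Cn}\,\rceil$ gives the following. By the lower bound of Dhar et al.~\cite{dhar}, this many additions are needed, up to a constant factor, even without a limit on the number of moves.

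\begin{corollary}\label{cor:sqrt}
Every connected graph with $n\ge C$ vertices has an augmentation with $\OO(\sqrt n)$ new vertices and edges in which any two configurations of $n$ robots are connected by $\OO(n)$ path moves.
\end{corollary}

If the input graph already has spare room, new edges alone suffice.

\begin{corollary}\label{cor:edges}
Let $\alpha\le\beta\le n/2$, $\alpha\beta\ge Cn$ and $p\le n-\alpha$. For $p$ robots, each bound of \cref{thm:upper} can be achieved by adding at most $2\beta$ edges and no vertices.
\end{corollary}
\begin{proof}
Delete $\alpha$ vertices from $G$ by repeatedly removing a leaf of a spanning tree. The remaining graph $G'$ is connected and has $n-\alpha\ge n/2$ vertices. Apply \cref{thm:upper} to $G'$, using deleted vertices as the new vertices.

Distribute the unused deleted vertices evenly among the stations, and join each to the switch input of its station. This costs at most $\alpha$ further edges. Every station still has $\OO(n/q)$ vertices, all adjacent to its input. The proof of \cref{lem:accumulate} therefore empties the enlarged stations within the same asymptotic bound, and the extra vertices play no further role. This gives plans for $n-\alpha$ robots, and hence for $p$ robots by \cref{obs:dummy}.
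\end{proof}

\subsection{Lower Bounds}

Dhar et al.\ observed that the deepest robot of a pendant path can leave it only when the rest of the path is empty. We strengthen this by counting how long the vertices of the path must stay empty.

\begin{definition}
Let $\Delta\ge3$ and $1\le\beta\le n/32$. Put
\[
d=\min\{\Delta-2,4\beta\},\qquad g=\lceil4\beta/d\rceil,\qquad\lambda=\lfloor n/(8\beta)\rfloor-1 .
\]
The \emph{comb} $W_{n,\Delta,\beta}$ has a path on $n-gd\lambda$ vertices, called its spine. At each of the first $g$ spine vertices we attach $d$ pendant paths with $\lambda$ further vertices each, called teeth.
\end{definition}

We have $4\beta\le gd\le8\beta$ and $\lambda\ge n/(16\beta)$. Since $gd(\lambda+1)\le n$, the spine has at least $g$ vertices. So the comb is a well-defined tree with $n$ vertices and maximum degree at most $\Delta$.

\begin{lemma}\label{lem:comb}
Let $H$ be an $(\alpha,\beta)$-augmentation of $W_{n,\Delta,\beta}$. If $\alpha\beta<n/16$, then $H$ is not universally solvable for $n$ robots. For every $\alpha\ge1$,
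\[
\moves(H,n)\ge\frac n8\qquad\text{and}\qquad
\rounds(H,n)\ge\max\Bigl\{\frac{n^2}{256\,\alpha\beta},\ \frac{dn}{32\beta}\Bigr\}.
\]
\end{lemma}
\begin{proof}
Call a tooth \emph{clean} if no new edge has an endpoint in it. There are at least $gd-2\beta\ge gd/2\ge2\beta$ clean teeth. Start with the robots on the original vertices. Choose a target that shifts the contents of the teeth cyclically, so that every robot in a tooth must leave it. Suppose that a plan achieves this in $\tau$ rounds.

Consider the robot that starts at the tip of a clean tooth. No robot can pass it inside the tooth. When it first steps onto the spine, no robot can enter along the same edge, so the whole tooth is empty. At most $\alpha$ vertices of $H$ are empty at any time. Hence $\alpha\ge\lambda\ge n/(16\beta)$, which proves the first claim.

A clean tooth is joined to the rest of $H$ by a single edge. Its number of empty vertices thus changes by at most one per round. This number starts at $0$ and reaches $\lambda$, so it takes each of the values $1,\dots,\lambda$. Summing the numbers of empty vertices over all rounds and all clean teeth gives
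\[
\alpha\tau\ \ge\ 2\beta\cdot\frac{\lambda(\lambda+1)}2\ \ge\ \frac{n^2}{256\,\beta}.
\]

Next, some spine vertex carries at least $d/2$ clean teeth. Each of their robots must enter this vertex, and only one can do so per round. Hence $\tau\ge d\lambda/2\ge dn/(32\beta)$.

Finally, no cycle meets a clean tooth, and a simple path can leave a clean tooth only if it starts there. So one move takes at most one robot out of a clean tooth. At least $2\beta\lambda\ge n/8$ moves are therefore needed.
\end{proof}

The logarithmic term is already forced when the input is a path.

\begin{lemma}\label{lem:path}
Let $16\le\beta\le n/6$. Every $(\alpha,\beta)$-augmentation $H$ of the $n$-vertex path $P$ satisfies
\[
\rounds(H,n)\ge\frac{n(\log\beta-4)}{32\beta}.
\]
\end{lemma}
\begin{proof}
Mark all endpoints of new edges, and also every $\lceil n/\beta\rceil$-th vertex of $P$. At most $3\beta$ vertices are marked. Give each marked vertex $v$ the weight $\deg_H(v)$, and give all other vertices weight zero. New edges contribute at most $2\beta$ to the total weight, and edges of $P$ contribute at most $6\beta$.

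Charge a robot the weight of each vertex that it enters. Each vertex is entered at most once per round, so the total charge in a round is at most $8\beta$.

Fix an unmarked vertex $u$ of $P$, and put $r=\lfloor\log\beta\rfloor-4$. We count the simple paths of $H$ that start at $u$ and have charge at most $r$. Such a path is determined by three pieces of data.
\begin{itemize}
\item Its initial direction. There are at most two choices.
\item Its exit from each marked internal vertex. Encode the $i$-th exit by the string $0^{i-1}1$, whose length is at most the weight of the vertex. The concatenation of these strings has length at most $r$, so there are fewer than $2^{r+1}$ choices.
\item Its number of steps after the last marked internal vertex, or after $u$ if there is none. There are at most $\lceil n/\beta\rceil\le2n/\beta$ choices.
\end{itemize}
Every walk contains a simple path with the same ends and no greater charge. Thus at most $2^{r+3}n/\beta\le n/2$ vertices can be reached from $u$ with charge at most $r$.

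Place the robots on $V(P)$ and choose their targets by a uniformly random permutation of $V(P)$. At least $n/2$ robots start at unmarked vertices. Each of them must pay at least $r+1$ with probability at least $1/2$. Some permutation therefore forces a total charge of at least $n(r+1)/4$. Dividing by $8\beta$ gives the bound.
\end{proof}

\subsection{The Trade-off}

\begin{theorem}\label{thm:main}
Let $C$ be the constant of \cref{thm:upper}. For $\Delta\ge3$, $\alpha\le\beta\le n/32$ and $\alpha\beta\ge Cn$,
\begin{align*}
\Mov(n,\Delta,\alpha,\beta)&=\Theta(n),\\
\Rnd(n,\Delta,\alpha,\beta)&=\Theta\Bigl(\min\Bigl\{n,\ \frac n\beta\Bigl(\frac n\alpha+\Delta+\log n\Bigr)\Bigr\}\Bigr).
\end{align*}
For $\Delta\ge3$, $1\le\beta\le n/32$ and $\alpha\beta<n/16$, both quantities are infinite.
\end{theorem}
\begin{proof}
The upper bounds are \cref{thm:upper}. \Cref{lem:comb} gives the last statement and the lower bound on $\Mov$. Since $d\ge\min\{\Delta/3,4\beta\}$, it also gives
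\[
\Rnd=\Omega\Bigl(\frac{n^2}{\alpha\beta}+\min\Bigl\{n,\frac{n\Delta}\beta\Bigr\}\Bigr).
\]
From $\beta^2\ge Cn\ge256n$ we get $\log\beta-4\ge\frac12\log n$. So \cref{lem:path} gives $\Rnd=\Omega((n/\beta)\log n)$. The sum of these two lower bounds is $\Omega(\Phi)$.
\end{proof}

Solving for the budget gives the cost of meeting a deadline.

\begin{corollary}\label{cor:deadline}
Fix $\Delta\ge3$. Let $n$ be sufficiently large and let $\log^2n\le\tau\le n$. Over connected $n$-vertex graphs of maximum degree at most $\Delta$, the worst-case total number of new vertices and edges needed to achieve $\rounds(H,n)\le\tau$ is $\Theta(n/\sqrt\tau)$.
\end{corollary}
\begin{proof}
Take $\alpha=\beta=\lceil Kn/\sqrt\tau\,\rceil$ for a constant $K\ge\sqrt C$. For large $n$, \cref{thm:upper} applies and $\Delta+\log n\le2\sqrt\tau$. It gives $\OO(\tau/K)$ rounds, which is at most $\tau$ if $K$ is large enough.

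Conversely, suppose that $B\ge1$ additions suffice for every input. Either $B>n/32$, or \cref{lem:comb} with $\alpha=\beta=B$ gives $\tau\ge n^2/(256B^2)$. In both cases $B\ge n/(32\sqrt\tau)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We added a time budget to the augmentation problem of Dhar et al. For $n$ robots and budgets with $\alpha\le\beta\le n/32$ and $\alpha\beta\ge Cn$, we determined the worst-case numbers of moves and rounds up to constant factors. A linear number of moves costs only a constant factor more than solvability does in the worst case. For bounded degree and $\alpha\le n/\log n$, the number of rounds is $\Theta(n^2/(\alpha\beta))$.

Three questions remain. We have not determined the behaviour in the window $n/16\le\alpha\beta<Cn$. Our augmentations are optimal in the worst case, and it would be interesting to approximate the best augmentation of a given graph. Finally, our construction uses hubs of large degree and edges between distant vertices. We do not know the trade-off when the augmented graph must have bounded degree or be planar.

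\appendix
\section{Deferred Details of Section~\ref{sec:prelims}}

\subsection{Proof of \cref{prop:factor}}

\begin{proof}
(1) Identify an orbit with $\mathbb Z_r$ so that the permutation is $x\mapsto x+1$. This map is $x\mapsto-x$ followed by $x\mapsto1-x$. Apply this to all orbits simultaneously.

(2) Suppose that the rows have length $L$. Form a bipartite multigraph with a copy of the set of rows on each side. For each item, add an edge from its initial row to its target row. This multigraph is $L$-regular, so by K\H{o}nig's theorem it has a proper edge colouring with $L$ colours. First move each item within its row to the column given by its colour. The items in a column now have distinct target rows, so we can move them to these rows within the column. Finally, move each item within its row to its target.

(3) The case $k=1$ is trivial. Otherwise identify $[k]$ with $\{0,1\}^r$, where $r=\log k$. Apply~(2) to the array whose rows are the pairs of strings that differ only in the first coordinate, and recurse on both columns simultaneously. This gives $2r-1$ involutions. Each exchanges only strings that differ in one fixed coordinate, and these coordinates are $1,2,\dots,r,\dots,2,1$ in order.

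Let $\rho$ be the cyclic shift of coordinates that moves coordinate $i+1$ to position $i$. An involution in coordinate $i$ has the form $\rho^{-(i-1)}e\rho^{i-1}$, where $e$ is an involution in the first coordinate. In the product, consecutive powers of $\rho$ combine to $\rho$ or $\rho^{-1}$. By~(1), $\rho=\iota_1\iota_2$ for two involutions, and then $\rho^{-1}=\iota_2\iota_1$.

Let the edges of $\Gamma_k$ be the transpositions of $\iota_1$ and $\iota_2$, together with all pairs that differ only in the first coordinate. There are at most $3k/2$ edges. The number of factors is at most $(2r-1)+2(2r-2)\le6r$.
\end{proof}

\end{document}
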